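# A short proof of optimal detection for heterogeneous and heteroscedastic mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Jeng and Jin determined when a small Gaussian component with its own mean and variance can be detected in standard normal noise, and showed that higher criticism detects it without knowing the parameters. We give a short, self-contained proof of these results in both the sparse and the dense regimes. In the sparse regime we truncate and threshold in the standard units of the non-null component. Impossibility of detection and success of higher criticism then depend on the sign of one quadratic on one interval, and neither argument needs a division into cases. The claims about the likelihood ratio test follow without further calculation.

*Keywords*: Detection boundary; Gaussian mixture; Higher criticism; Optimal adaptivity; Truncated second moment

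## 1. Introduction

When many quantities are measured and few of them carry an effect, the first question is whether any effect is present. Ingster (1997) found a sharp threshold for this question in the normal means model. Donoho and Jin (2004) showed that higher criticism attains the threshold adaptively. Cai *et al.* (2011) allowed the effects to change the variance as well as the mean, and established two facts:

(a) an explicit curve, the *detection boundary*, divides the parameters for which every test fails from those for which the likelihood ratio test (LRT) succeeds;

(b) higher criticism, which uses none of the parameters, succeeds on the whole detectable side of this curve.

These are their theorems 1–4 and 7. Our aim is a simpler proof of all five.

The setting is as follows. We observe $X_1,\ldots,X_n$ and test

$$H_0: X_i\overset{\text{IID}}{\sim}N(0,1)\qquad\text{against}\qquad H_1^{(n)}: X_i\overset{\text{IID}}{\sim}(1-\varepsilon)\,N(0,1)+\varepsilon\,N(A,\sigma^2). \tag{1}$$

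Fix $\sigma>0$, $r>0$ and $\beta$, write $\tau=\sqrt{2\log n}$, and let

$$\varepsilon=n^{-\beta},\qquad A=\begin{cases}\tau\sqrt r, & \tfrac12<\beta<1\quad(\text{sparse case}),\\ n^{-r}, & 0<\beta<\tfrac12\quad(\text{dense case}).\end{cases} \tag{2}$$

The *risk* of a test is the sum of its type I and type II error probabilities. The LRT rejects $H_0$ when $\log(\mathrm{LR}_n)>0$, where $\mathrm{LR}_n$ is the likelihood ratio of the sample. All limits are taken as $n\to\infty$.

Several general theories now contain the sparse case. Cai and Wu (2014) computed the exponent of the Hellinger distance for a large class of mixtures, and Kotekal (2022) recast their result in terms of large deviations. Ditzhaus and Janssen (2018) characterized detectability by two truncated moments, and Kipnis (2021) used moderate deviations of $p$-values. Closest to our approach are the elementary arguments of Arias-Castro and Wang (2017) and Arias-Castro and Ying (2019), which we discuss in Section 3.2.

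Our tools are standard: Ingster's truncated second moment, and Chebyshev's inequality at one threshold as in Donoho and Jin (2004). The saving comes from where they are applied. We write a non-null observation as $A+\sigma z$ and discard those values of $z$ that are too large to occur among $n\varepsilon$ draws. On the remaining range, the two tools produce the same quadratic exponent.

Section 2 states the results on the detection boundary. Section 3 treats higher criticism, explains the argument and compares it with earlier proofs. Section 4 has some closing remarks. The proofs are in Appendix A. Appendix B reproves, for completeness, a classical bound on the uniform empirical process.

## 2. Detection boundary

### 2.1. Detection boundary in the sparse case

For $\frac12<\beta<1$, let

$$\rho^*(\beta;\sigma)=\begin{cases}(2-\sigma^2)(\beta-\frac12), & \beta<1-\sigma^2/4,\\ \big(1-\sigma\sqrt{1-\beta}\,\big)_+^2, & \beta\geqslant1-\sigma^2/4.\end{cases} \tag{3}$$

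This merges expressions (8) and (9) of Cai *et al.* (2011). Indeed, the first range is empty when $\sigma\geqslant\sqrt2$, the branches agree where they meet, and the positive part vanishes exactly when $\beta\leqslant1-1/\sigma^2$.

*Theorem 1.* In the sparse case, if $r<\rho^*(\beta;\sigma)$, the smallest risk over all tests tends to 1.

*Theorem 2.* In the sparse case, if $r>\rho^*(\beta;\sigma)$, then $\log(\mathrm{LR}_n)$ tends in probability to $-\infty$ under $H_0$ and to $+\infty$ under $H_1^{(n)}$. In particular, the risk of the LRT tends to 0.

Formula (3) enters the proofs only through the quadratic

$$D(v)=(\sqrt r+\sigma v)^2-2v^2-(2\beta-1),\qquad 0\leqslant v\leqslant b,\quad\text{where } b=\sqrt{1-\beta}. \tag{4}$$

*Lemma 1.* The maximum of $D$ over $[0,b]$ has the same sign as $r-\rho^*(\beta;\sigma)$.

### 2.2. Detection boundary in the dense case

For $0<\beta<\frac12$, let

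$$\rho^*(\beta;\sigma)=\begin{cases}\infty,&\sigma\neq1,\\ \frac12-\beta,&\sigma=1.\end{cases} \tag{5}$$

A larger $r$ now means a weaker signal, so the inequalities are reversed.

*Theorem 3.* In the dense case, if $r>\rho^*(\beta;\sigma)$, the smallest risk over all tests tends to 1.

*Theorem 4.* In the dense case, if $r<\rho^*(\beta;\sigma)$, the conclusions of theorem 2 hold.

## 3. Higher criticism and its optimal adaptivity

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Put $p_i=\bar\Phi(X_i)$, with order statistics $p_{(1)}<\ldots<p_{(n)}$, and define

$$\mathrm{HC}_{n,i}=\sqrt n\,\frac{i/n-p_{(i)}}{\sqrt{p_{(i)}(1-p_{(i)})}},\qquad \mathrm{HC}_n^+=\max_{1\leqslant i\leqslant n}\mathrm{HC}_{n,i},\qquad \mathrm{HC}_n^*=\max_{1\leqslant i\leqslant n}|\mathrm{HC}_{n,i}|.$$

Fix any $\delta>0$ and take the critical value

$$\lambda=\lambda_n=\sqrt{2(1+\delta)\log\log n}.$$

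The following fact concerns only uniform random variables. It follows from the limit theorems of Eicker (1979) and Jaeschke (1979), and Cai *et al.* (2011) also took it as known. A direct proof is in Appendix B.

*Lemma 2.* Under $H_0$, the probability that $\mathrm{HC}_n^*\geqslant\lambda$ tends to 0.

The next result contains theorem 7 of Cai *et al.* (2011).

*Theorem 5.* Suppose that $r>\rho^*(\beta;\sigma)$ in the sparse case, or that $r<\rho^*(\beta;\sigma)$ in the dense case. Then the test that rejects when $\mathrm{HC}_n^*\geqslant\lambda$ has risk tending to 0. The same holds with $\mathrm{HC}_n^+$ in place of $\mathrm{HC}_n^*$.

### 3.1. How the argument works

Consider the sparse case. There are about $n\varepsilon=n^{b^2}$ non-null observations $A+\sigma z$, so with high probability all of them have $|z|\leqslant b\tau$. Since $\phi(x\tau)=n^{-x^2}/\sqrt{2\pi}$, we have the identity

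$$n\varepsilon^2\,\frac{\phi(z)^2}{\phi(A+\sigma z)}=\frac{n^{D(v)}}{\sqrt{2\pi}},\qquad z=v\tau. \tag{6}$$

The left-hand side plays two roles. Its integral over $|z|\leqslant b\tau$ controls the $\chi^2$-distance between the null and the truncated alternative. With $\bar\Phi$ in place of $\phi$, which does not change the exponent, it is essentially the squared standardized excess of observations above $A+\sigma z$.

So, if $D$ is negative throughout $[0,b]$, no test works. If $D$ is positive somewhere, one exceedance count detects the signal, and higher criticism examines all such counts.

### 3.2. Comparison with other proofs

Cai *et al.* (2011) derived the sparse boundary three times: for the Hellinger affinity, for the mean and variance of $\log(\mathrm{LR}_n)$ and for higher criticism. Their truncation and their thresholds are capped at $\tau$, the size of the largest *null* observation. The estimates then depend on how $\sigma$ compares with 1 and $\sqrt2$, and on how $r$ compares with quantities such as $(2-\sigma^2)^2/4$. The LRT in the dense case needs a further analysis in four ranges of $\sigma$.

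The route of Cai and Wu (2014) is brief once their general theorems are granted. A complete proof along it needs their asymptotic evaluation of the Hellinger distance, their theorem on higher criticism and the maximization of a piecewise quadratic over the real line. It does not yield the dense boundary (5). Here we need only a crude upper bound on one integral over a bounded interval. The only case distinction in the sparse regime is whether a convex function has its minimum at an end point (lemma 1), and the same two inequalities serve both regimes. The general theories do, of course, cover many more models.

We claim no novelty for those two inequalities, lemmas 3 and 4 below. Lemma 3 is a form of Ingster's method, close to lemma A.1 of Arias-Castro and Wang (2017). Their version requires the cut-off to exceed the null observations as well. We need a form without that requirement, because our cut-off $A+\sigma b\tau$ lies below $\tau$ throughout the undetectable region.

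Lemma 4 is the usual binomial argument; compare proposition 3 of Arias-Castro and Ying (2019). For threshold tests in certain location models, their proposition 6 also indexes thresholds by the non-null tail exponent in $(0,1-\beta)$. What we add is the use of this range for the truncation too, so that one calculation settles both directions for every $\sigma$.

## 4. Discussion

The two branches of formula (3) have a simple reading. The condition $D(b)>0$ is $\sqrt r+\sigma b>1$, which says that the largest non-null observation exceeds the largest null one. This gives the second branch. The first branch arises when, as $r$ increases, $D$ first becomes positive in the interior of $[0,b]$.

Theorem 5 shows that the absolute value in $\mathrm{HC}_n^*$ is not needed, even when $\sigma<1$, provided that the maximum runs over all $i$. In the dense case a narrow component depletes both tails, and so it produces an excess of observations above a negative threshold.

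We have not treated the supplementary results of Cai *et al.* (2011), such as the limit laws of $\log(\mathrm{LR}_n)$ on the boundary itself (their theorems 5 and 6).

## Appendix A: Proofs

Write $P_0$ and $P_1$ for the laws of the sample under $H_0$ and $H_1^{(n)}$. We use Mills's ratio in two forms: $\bar\Phi(x)\leqslant\phi(x)/x$ for $x>0$, and $\bar\Phi(x\tau)=n^{-x^2+o(1)}$ for fixed $x>0$.

### A.1. Proof of lemma 1

The sign of $D(v)$ is that of $\sqrt r-h(v)$, where

$$h(v)=\sqrt{2v^2+2\beta-1}-\sigma v.$$

Since $2b^2+2\beta-1=1$, the derivative $h'(v)=2v/\sqrt{2v^2+2\beta-1}-\sigma$ increases on $[0,b]$ from $-\sigma$ to $2b-\sigma$.

If $2b\leqslant\sigma$, i.e. $\beta\geqslant1-\sigma^2/4$, then $\min h=h(b)=1-\sigma b$. Otherwise $\sigma<2b<\sqrt2$, and $h'$ vanishes at $v_0=\sigma\sqrt{(\beta-\frac12)/(2-\sigma^2)}$, so that

$$\min h=(2/\sigma-\sigma)v_0=\sqrt{(2-\sigma^2)(\beta-\tfrac12)}.$$

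In both cases $\rho^*=(\min h)_+^2$. As $r>0$, the sign of $\sqrt r-\min h$ is that of $r-\rho^*$. ∎

### A.2. Proof of theorems 1 and 3

Let $G=N(A,\sigma^2)$, let $g$ be its density with respect to $N(0,1)$ and let $Z\sim N(0,1)$.

*Lemma 3.* Let $B$ be a Borel set and put $V=\mathrm{var}\{g(Z)\mathbf 1_B(Z)\}$. Every test has risk at least

$$1-n\varepsilon\,G(B^c)-\tfrac12\sqrt{\exp(n\varepsilon^2V)-1}.$$

*Proof.* Every test has risk at least $1-\mathrm{TV}(P_0,P_1)$, where TV is the total variation distance. Draw a sample from $P_1$ and replace each non-null observation outside $B$ by a fresh $N(0,1)$ variable. Call the resulting law $P'$. A replacement occurs with probability at most $n\varepsilon\,G(B^c)$, and this bounds $\mathrm{TV}(P_1,P')$.

Under $P'$ the observations are independent, with density $\ell=1+\varepsilon\{g\mathbf 1_B-G(B)\}$ with respect to $N(0,1)$. We have $E[\ell(Z)]=1$ and $E[\ell(Z)^2]=1+\varepsilon^2V$. By the Cauchy–Schwarz inequality,

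$$2\,\mathrm{TV}(P_0,P')=E_0\Big|\prod_{i=1}^n\ell(X_i)-1\Big|\leqslant\sqrt{(1+\varepsilon^2V)^n-1}\leqslant\sqrt{\exp(n\varepsilon^2V)-1}.$$

The triangle inequality completes the proof. ∎

A constant test has risk 1, so it is enough to find $B$ with $n\varepsilon\,G(B^c)\to0$ and $n\varepsilon^2V\to0$.

For theorem 1, take $B=\{A+\sigma z:|z|\leqslant b\tau\}$. Then

$$n\varepsilon\,G(B^c)=2n^{b^2}\,\bar\Phi(b\tau)\leqslant\frac1{b\tau}\to0.$$

Bound $V$ by the second moment, and use $\phi(A+\sigma z)\geqslant\phi(A+\sigma|z|)$ and identity (6). This gives

$$n\varepsilon^2V\leqslant\frac{n\varepsilon^2}{\sigma}\int_{-b\tau}^{b\tau}\frac{\phi(z)^2}{\phi(A+\sigma z)}\,\mathrm dz\leqslant\frac{2\tau}{\sigma\sqrt{2\pi}}\int_0^b n^{D(v)}\,\mathrm dv\to0,$$

because $\max D<0$ by lemma 1.

For theorem 3, the hypothesis means that $\sigma=1$ and $r>\frac12-\beta$. Take $B=\mathbb R$. Then $g(Z)=\exp(AZ-A^2/2)$, and

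$$n\varepsilon^2V=n\varepsilon^2\{\exp(A^2)-1\}\sim n^{1-2\beta-2r}\to0.\qquad∎$$

### A.3. Proof of theorem 5

By lemma 2 and the inequality $\mathrm{HC}_n^+\leqslant\mathrm{HC}_n^*$, it suffices to show that $P_1(\mathrm{HC}_n^+<\lambda)\to0$. For real $z$, put

$$u=\bar\Phi(A+\sigma z),\qquad m=n\varepsilon\{\bar\Phi(z)-u\}.$$

*Lemma 4.* If $m\geqslant2\lambda\sqrt{nu}$, then $P_1(\mathrm{HC}_n^+<\lambda)\leqslant1/\lambda^2+4/m$.

*Proof.* Under $P_1$, the count $N=\#\{i:p_i\leqslant u\}=\#\{i:X_i\geqslant A+\sigma z\}$ is binomial with mean $nu+m$. By Chebyshev's inequality, $N\geqslant nu+m/2$ except with probability at most $4(nu+m)/m^2\leqslant1/\lambda^2+4/m$.

When $N\geqslant nu+m/2$, we have $N\geqslant1$ and $p_{(N)}\leqslant u$. For $a\in[0,1]$, the function

$$p\mapsto\frac{a-p}{\sqrt{p(1-p)}}=a\sqrt{\frac{1-p}{p}}-(1-a)\sqrt{\frac{p}{1-p}}$$

is decreasing. Taking $a=N/n$ gives

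$$\mathrm{HC}_{n,N}\geqslant\frac{N-nu}{\sqrt{nu(1-u)}}\geqslant\frac{m}{2\sqrt{nu}}\geqslant\lambda.\qquad∎$$

It remains to choose $z$ so that $m\to\infty$ and $m^2/(nu)$ grows at least as a positive power of $n$.

In the sparse case, lemma 1 and continuity give a fixed $v\in(0,b)$ with $D(v)>0$. Take $z=v\tau$. Then

$$\bar\Phi(z)=n^{-v^2+o(1)},\qquad u=n^{-(\sqrt r+\sigma v)^2+o(1)}.$$

Since $D(v)>0$ forces $(\sqrt r+\sigma v)^2>v^2$, we have $u=o\{\bar\Phi(z)\}$. Hence, as required,

$$m=n^{b^2-v^2+o(1)}\to\infty,\qquad \frac{m^2}{nu}=n^{D(v)+o(1)}.$$

In the dense case, take $z=\mathrm{sgn}(\sigma-1)\in\{-1,0,1\}$. The interval $[z,A+\sigma z]$ has length $A+|\sigma-1|$ and lies in $[-1,1+\sigma]$. Since $u\leqslant1$,

$$\frac{m}{\sqrt{nu}}\geqslant\frac m{\sqrt n}\geqslant\phi(1+\sigma)\,n^{1/2-\beta}\,(n^{-r}+|\sigma-1|).$$

The right-hand side grows as a positive power of $n$ if $\sigma\neq1$ or $r<\frac12-\beta$, which is the hypothesis $r<\rho^*$. Both requirements follow. ∎

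### A.4. Proof of theorems 2 and 4

Let $R=\{\mathrm{HC}_n^*\geqslant\lambda\}$. By theorem 5, $P_0(R)\to0$ and $P_1(R^c)\to0$. Since $\mathrm dP_1=\mathrm{LR}_n\,\mathrm dP_0$, for every fixed $K>0$,

$$P_0(\mathrm{LR}_n>K)\leqslant P_0(R)+P_1(R^c)/K\to0,$$

$$P_1(\mathrm{LR}_n\leqslant K)\leqslant P_1(R^c)+K\,P_0(R)\to0.$$

These are the two limits claimed for $\log(\mathrm{LR}_n)$. The choice $K=1$ shows that the risk of the LRT tends to 0. ∎

## Appendix B: Proof of lemma 2

This is the standard blocking argument for laws of the iterated logarithm; see Shorack and Wellner (2009) for the method and the martingale. Under $H_0$ the $p_i$ are independent and uniform. For $0<u<1$, let

$$N(u)=\#\{i:p_i\leqslant u\},\qquad M(u)=\frac{N(u)}u-n,\qquad s(u)=\sqrt{\frac{n(1-u)}u},\qquad w(u)=\frac{M(u)}{s(u)}.$$

Then $w(u)$ has mean 0 and variance 1, and $\mathrm{HC}_{n,i}=w(p_{(i)})$. By the symmetry $p_i\mapsto1-p_i$, it suffices to show that $P_0\{\sup_{u\leqslant1/2}|w(u)|\geqslant\lambda\}\to0$.

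Put $a_0=1/(n\lambda)$. With probability at least $1-1/\lambda$ we have $N(a_0)=0$. In that case, for large $n$, $|w(u)|\leqslant\sqrt{2/\lambda}<\lambda$ on $(0,a_0]$.

Fix $\theta>1$ with $\theta^2<1+\delta$, and put $y=\lambda/\theta$. Define $a_0<a_1<\ldots$ by $s(a_{j+1})=s(a_j)/\theta$, so that the odds $a_j/(1-a_j)$ grow geometrically. For each $j$ with $a_j\leqslant\frac12$, let $F_j$ be the event that the supremum of $|w|$ over $[a_j,a_{j+1}]$ is at least $\lambda$. On $F_j$, the supremum of $|M|/s(a_j)$ over this interval is at least $y$.

Given the $p$-values above $u$, the others are independent and uniform on $(0,u)$. Hence $M(u)$ is a martingale as $u$ decreases, and Doob's maximal inequality gives

$$P_0(F_j)\leqslant y^{-2},\qquad P_0(F_j)\leqslant e^{-y^2}\,E_0\big[e^{y\,w(a_j)}+e^{-y\,w(a_j)}\big]. \tag{7}$$

There are $O(\log\lambda)$ indices with $na_j<\lambda^4$. By the first bound in (7), their total contribution tends to 0.

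There are $O(\log n)$ other indices. For these, $y\,w(a_j)$ is a sum of $n$ independent centred terms, each with variance $y^2/n$ and absolute value at most $\sqrt2/\lambda$. The inequality $e^x\leqslant1+x+\frac12x^2e^{|x|}$ gives

$$E_0\big[e^{\pm y\,w(a_j)}\big]\leqslant\exp\big(\tfrac12y^2e^{\sqrt2/\lambda}\big).$$

By the second bound in (7), uniformly over these indices,

$$P_0(F_j)\leqslant2\exp\big[-\tfrac12y^2\{1+o(1)\}\big]=2(\log n)^{-(1+\delta)/\theta^2+o(1)}.$$

Since $(1+\delta)/\theta^2>1$, their total contribution also tends to 0. ∎
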